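# Multi-step density forecasts at the regression rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the conditional density of the sum of the next $h$ values of a time series, such as a multi-day return. For a nonparametric autoregression with $d$ lags and $\alpha$ derivatives in the lags, the minimax risk from $T$ observations is shown to be of order
$$\frac1h\,T^{-\frac{2\alpha}{2\alpha+d}}+\frac hT$$
for every $2\le h\le T$, under both the conditional density estimation (CDE) loss and the pinball loss. Smoothness in the response does not enter this rate, which holds on a class where the one-step density can only be estimated at a logarithmic rate. A single fitted one-step density, when iterated, is optimal at all of these horizons, while direct estimators can be polynomially slower. In addition, a two-stage version of FlexCodeTS converts a regression method into a multi-step density estimator with the same rate of convergence.

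**Keywords:** conditional density estimation, multi-step forecasting, nonparametric autoregression, minimax rates

**MSC:** 62G07; 62M20; 62C20

## 1 Introduction

A density forecast is often needed for more than one period. If $Y_t$ is a daily log-return, then an option that expires in $h$ days, or an $h$-day value at risk, depends on
$$S_{t,h}=Y_t+\dots+Y_{t+h-1}.$$
Forecasting this sum is the same as forecasting the log-price $h$ steps ahead. The object of interest is the density $f_h(s|u)$ of $S_{t,h}$ given the available covariates, $U_t=u$.

Nonparametric theory has concentrated on $h=1$. Grivol et al. (2023), building on Izbicki and Lee (2017), proposed FlexCodeTS, which regresses $I$ basis functions of $Y_t$ on $U_t$. If the regression method has squared error $T^{-2r}$ and the density has $\gamma$ derivatives in $y$, they bound the CDE loss by
$$I\cdot O_P(T^{-2r})+O(I^{-2\gamma}).\tag{1}$$
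The resulting rate is always slower than that of the regression method. Some loss is unavoidable, for this or any other reduction to regression, such as that of Reisach et al. (2025). With $\alpha$ derivatives in $d$ covariates, the optimal rate is $T^{-2/(2+d/\alpha+1/\gamma)}$, which is arbitrarily slow for small $\gamma$ (Efromovich, 2007; for Markov chains see Lacour, 2007, and Sart, 2014).

Sums are known to be easier under independence. The density of a sum of independent variables can be estimated at the parametric rate (Frees, 1994; Schick and Wefelmeyer, 2004; Giné and Mason, 2007), and so can the density of a linear process with independent innovations (Schick and Wefelmeyer, 2007). These results use a convolution structure that is absent when the whole shape of the density depends on the lags. Iterated and direct forecasts have been compared for linear models (Marcellino et al., 2006; Somalwar et al., 2026) and for nonparametric conditional means, where iteration improves constants (Chen et al., 2004). We know of no earlier minimax rate for $f_h$ with $h\ge2$ in a fully nonparametric autoregression.

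This paper determines that rate jointly in $h$ and $T$, with no logarithmic gap. Three conclusions follow.

- From $h=2$ on, estimating the whole density carries no penalty for roughness in $y$. At each fixed horizon, the rate is the regression rate.
- The rate first improves and then deteriorates as $h$ grows. At the best horizon it is faster than $T^{-1/2}$ for every $\alpha$ and $d$.
- No retraining is needed. One estimate of the one-step density is optimal at all these horizons, a plug-in property in the spirit of Bickel and Ritov (2003).

For general regression methods and covariates, we also show that a second regression stage removes the factor $I$ from (1).

Section 2 defines the two estimators. Section 3 gives the rate for a general regression method, then the minimax rate, and then a lower bound for direct estimators. All proofs are in the Appendix.

## 2 Methodology

We observe $(U_1,Y_1),\dots,(U_T,Y_T)$ from a stationary series with $Y_t\in[0,1]$, in which $U_t$ summarizes the past (Assumption 4). Write $f=f_1$, and write $\mathbb P$ also for the law of $U_t$. The norm $\|\cdot\|$ is that of complex $L^2(\nu)$, for a known probability measure $\nu$ on the covariates.

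To make horizons comparable, the losses are those for the standardized sum $S_{t,h}/\sqrt h$.

**Definition 1 (Losses).** Let $g$ estimate $f_h$, and let $G$ and $F_h$ be their conditional distribution functions. Then
$$L_h(g)=\sqrt h\iint (g-f_h)^2\,ds\,d\mathbb P(u),\qquad L_h^{\rm pin}(g)=\frac1{2\sqrt h}\iint (G-F_h)^2\,ds\,d\mathbb P(u).$$

The first is the CDE loss. The second is the excess pinball loss, integrated over all quantile levels (Gneiting and Ranjan, 2011).

The Fourier coefficients of $f_h$ are iterated regressions. Setting
$$P_\xi b(u)=\mathbb E[e^{i\xi Y_t}b(U_{t+1})\mid U_t=u],$$
we have
$$\beta_{h,\xi}(u):=\mathbb E[e^{i\xi S_{t,h}}\mid U_t=u]=P_\xi^h1(u).$$
To see why this helps, consider independent data and $h=2$. Each coefficient is then a square, and
$$\sum_\xi|\hat\beta_{1,\xi}^2-\beta_{1,\xi}^2|^2\le\max_\xi|\hat\beta_{1,\xi}-\beta_{1,\xi}|^2\sum_\xi|\hat\beta_{1,\xi}+\beta_{1,\xi}|^2 .$$
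If the fitted coefficients have a bounded sum of squares, only the largest regression error matters. The first estimator extends this observation to dependent data.

**Definition 2 (Two-stage FlexCodeTS).** Fix $k<h$, a bound $M$ and a cutoff $I$. Let $\xi_j=2\pi j/h$. For $|j|\le I$:

1. Using the data up to time $\lfloor T/2\rfloor$, regress $e^{i\xi_jS_{t,h-k}}$ on $U_t$. Call the fit $\hat b_j$.
2. Set $\tilde b_j=(1-\tau/\|\hat b_j\|)_+\hat b_j$, where $\tau\ge0$ is the smallest number such that $\sum_j\|\tilde b_j\|^2\le hM$.
3. Using the data from time $\lfloor T/2\rfloor+k+1$ on, regress $e^{i\xi_jS_{t,k}}\tilde b_j(U_{t+k})$ on $U_t$. Call the fit $\hat\beta_j$.

The estimate is $\check f_h(s|u)=h^{-1}\operatorname{Re}\sum_{|j|\le I}\hat\beta_j(u)e^{-i\xi_js}$ for $s\in[0,h]$.

Two obstacles remain if one wants every horizon. At short horizons, an error that oscillates in $Y_t+Y_{t-1}$ is not damped by summation. At long horizons, errors in the mean and variance accumulate. The second estimator addresses both. It is a minimum distance estimator (Yatracos, 1985) for the autoregression $U_t=(Y_{t-1},\dots,Y_{t-d})$.

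Fix integers $N,\kappa,m\ge1$ and $p\ge0$. Divide $[0,1]^d$ into $N^d$ equal cubes, called *cells*, and each cell into $\kappa^d$ equal cubes, called *boxes*. A *row* is a set of $N$ cells that differ along only one coordinate. For a cell $A$, let $x_A$ be the left endpoint of its first side, and put $x_B=x_A$ for each box $B\subset A$. Let $\mathcal T_B$ contain the first $m$ times at which $U_t\in B$, or all such times if there are fewer. Let $W\subset L^2[0,2]$ be the complex functions that are polynomials of degree at most $p$ on each $K_j=[j/N,(j+1)/N)$.

A *test* $w$ consists of:

- a row $J$ and an index $\iota\in\{0,1\}$;
- a frequency $\xi\in m^{-1}\mathbb Z\cap[-e^N,e^N]$;
- a complex vector $a$, indexed by the boxes of $J$, from a minimal $1/4$-net of the unit ball for the norm $(N^{-1}\sum_B|a_B|^2)^{1/2}$;
- a function $b$ from a minimal $1/4$-net of the unit ball of $W$.

Put $w_B(y)=a_Be^{i\xi y}b(y+\iota x_B)$ and $w_B^\circ=w_B\,\mathbb I(|w_B|\le\sqrt m)$. The residual of a candidate one-step density $g$ is
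$$R_g(w)=\frac1{Nm}\sum_{B\subset J}\sum_{t\in\mathcal T_B}\Big(w_B^\circ(Y_t)-\int_0^1 w_B^\circ(y)g(y|U_t)\,dy\Big).$$
Tests with $\iota=1$ detect the oscillating errors described above.

Let $\mu_g$ and $\sigma_g^2=\sum_{n\in\mathbb Z}\operatorname{Cov}_g(Y_0,Y_n)$ be the stationary mean and long-run variance under $g$. With $\bar Y$ the sample mean and $\ell=\lceil\log^2T\rceil$, set
$$\hat\sigma^2=\sum_{|n|\le\ell}\Big(\frac1{T-|n|}\sum_{t=1}^{T-|n|}Y_tY_{t+|n|}-\bar Y^2\Big).$$

**Definition 3 (Iterated estimator).** Given a class $\mathcal F$ of one-step densities, let $\hat f\in\mathcal F$ minimize, up to an additive error of $1$,
$$Q(g)=m\max_w|R_g(w)|^2+T(\mu_g-\bar Y)^2+T\ell^{-3}(\sigma_g^2-\hat\sigma^2)^2 .$$
For every $h$, $\hat f_h$ is the conditional density of $S_{t,h}$ in the autoregression generated by $\hat f$.

## 3 Theory

Throughout, the covariates form a Markov state. They may contain lags and exogenous variables.

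**Assumption 4 (Stationary Markov state).** The series is stationary. Given $(U_s,Y_{s-1})_{s\le t}$, the law of $(Y_t,U_{t+1})$ depends only on $U_t$.

### 3.1 Rate of convergence for a general regression method

**Assumption 5 (Bounded density).** $M^{-1}\nu\le\mathbb P\le M\nu$ and $f\le M$. Given $U_t=u$, the pair $(S_{t,k},U_{t+k})$ has a density bounded by $M$ with respect to $ds\otimes\nu$.

An autoregression of order $d$ whose density is bounded away from zero and infinity satisfies this with $k=d+1$ and $\nu$ the Lebesgue measure.

**Assumption 6 (Regression convergence).** There are $r,C>0$ such that:

(i) $\max_{|j|\le I}\|\hat b_j-\beta_{h-k,\xi_j}\|^2=O_P(T^{-2r})$;

(ii) if $\tilde b_j$ in Step 3 is replaced by any nonrandom $b\in L^2(\nu)$, then $\mathbb E\|\hat\beta_j-P_{\xi_j}^kb\|^2\le CT^{-2r}\|b\|^2$.

Part (i) is the regression assumption of Grivol et al. (2023). Part (ii) asks that the error scale with the size of the response. That response has conditional second moment at most $kM\|b\|^2$.

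**Theorem 7.** *Fix $h>k$. Suppose that Assumptions 4–6 hold and that $\sum_j|j|^{2\gamma}\|\beta_{1,\xi_j}\|^2<\infty$ for some $\gamma>0$. Then*
$$L_h(\check f_h)\le O_P(T^{-2r})+O(I^{-2\gamma}).$$
*In particular, if $I\ge T^{r/\gamma}$, then $L_h(\check f_h)=O_P(T^{-2r})$.*

Compared with (1), the factor $I$ has disappeared. The density may also be discontinuous: uniformly bounded variation in $y$ allows every $\gamma<1/2$.

### 3.2 The minimax rate at every horizon

From now on $U_t=(Y_{t-1},\dots,Y_{t-d})$ and $\nu$ is Lebesgue measure. Fix $\alpha>0$ and $M>1$, and let $p=\lceil\alpha\rceil-1$. The Hölder norm $\|\cdot\|_{C^\alpha}$ is the maximum of the suprema of all derivatives up to order $p$ and the $(\alpha-p)$-Hölder constants of those of order $p$.

**Assumption 8 (The class $\mathcal F$).** The density $f$ belongs to the class $\mathcal F$ defined by:

(i) $M^{-1}\le f\le M$ on $[0,1]\times[0,1]^d$;

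(ii) $\|f(y|\cdot)\|_{C^\alpha}\le M$ for every $y$;

(iii) $\int_0^{1-t}(f(y+t|u)-f(y|u))^2dy\le M^2(\log(e/t))^{-2\alpha}$ for all $u$ and $0<t\le1$.

Condition (iii) asks only for a logarithmic modulus of continuity in $L^2$. Up to the constant, it follows from any positive Sobolev or Hölder smoothness in $y$.

**Theorem 9.** *There are positive constants $c,C,T_0$ and an integer $\kappa$, depending only on $(\alpha,d,M)$, with the following property. Let $T\ge T_0$, and let $\hat f$ be as in Definition 3 with*
$$N=\lceil T^{1/(2\alpha+d)}\rceil,\qquad m=\Big\lceil\frac{T}{4d(M\kappa N)^d}\Big\rceil .$$
*Put $\mathcal R(T,h)=h^{-1}T^{-2\alpha/(2\alpha+d)}+h/T$. For every $2\le h\le T$, and for $L=L_h$ or $L=L_h^{\rm pin}$,*
$$c\,\mathcal R(T,h)\le\inf_{g}\sup_{f\in\mathcal F}\mathbb E\,L(g)\le\sup_{f\in\mathcal F}\mathbb E\,L(\hat f_h)\le C\,\mathcal R(T,h),$$
*where the infimum is over all estimators. In contrast,*
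$$\inf_g\sup_{f\in\mathcal F}\mathbb E\,L_1(g)\ge c(\log T)^{-2\alpha}.$$

The lower bound for $h\ge2$ uses only densities that are affine in $y$. Hence no further smoothness in $y$ can improve the rate.

The easiest horizon is $h_*\asymp T^{d/(4\alpha+2d)}$, where the risk is of order $T^{-(4\alpha+d)/(4\alpha+2d)}$. For instance, take one lag and Lipschitz dependence on it. The CDE risk is at least of order $(\log T)^{-2}$ at $h=1$, is of order $T^{-2/3}$ at $h=2$, and is of order $T^{-5/6}$ at $h\asymp T^{1/6}$.

### 3.3 Direct estimators

A direct method treats the pairs $(U_t,S_{t,h})$ as an ordinary sample and ignores the intermediate values. Overlapping pairs reveal the whole path, so we formalize this restriction by supplying $T$ independent pairs.

**Theorem 10.** *Fix $\vartheta\in(0,1/2)$. There is $c>0$ such that, for all large $T$ and $T^\vartheta\le h\le T^{1-\vartheta}$, every estimator $g$ based on $T$ independent copies of $(U_1,S_{1,h})$ satisfies, for both losses,*
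$$\sup_{f\in\mathcal F}\mathbb E\,L(g)\ge\frac ch\Big(\frac Th\Big)^{-\frac{2\alpha}{2\alpha+d}}.$$

For $T^\vartheta\le h\le h_*$, direct estimators are therefore worse than the iterated one by a factor of order at least $h^{2\alpha/(2\alpha+d)}$.

## 4 Conclusions

The penalty for estimating a whole conditional density, instead of a conditional mean, disappears once the target is a sum over two or more periods. Theorem 9 gives the exact order of the risk at each such horizon and attains it with one fit. Theorem 7 obtains the regression rate with general regression methods, at fixed horizons larger than $k$.

The two estimators have different limitations. Two-stage FlexCodeTS needs only $O(I)$ regressions, but its guarantee does not cover the shortest horizons or growing ones. The iterated estimator covers both, but it uses $\alpha$ and $M$, involves exponentially many tests, and has constants that depend on $d$. Whether an efficient adaptive method attains Theorem 9 is left open, as is the case of unbounded responses.

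## A Proofs

### A.1 Proof of Theorem 7

Write $b_j=\beta_{h-k,\xi_j}$ and $D=\max_{|j|\le I}\|\hat b_j-b_j\|$. Conditioning on all but the last summand shows that $f_n\le M$ for every $n$. Parseval's identity on $[0,h]$ then gives $\sum_j\|b_j\|^2\le hM$. Since $(\|\hat b_j\|-D)_+\le\|b_j\|$, the threshold satisfies $\tau\le D$. Hence $\|\tilde b_j-b_j\|\le2D$.

Let $q(s,u'|u)$ be the density in Assumption 5. The operator $P_\xi^k$ has kernel $\int e^{i\xi s}q(s,u'|u)\,ds$. By Parseval's identity, the Hilbert–Schmidt norms satisfy
$$\sum_j\|P_{\xi_j}^k\|_{HS}^2=h\iiint q^2\,ds\,d\nu\,d\nu\le hM.$$
Since $\beta_{h,\xi_j}=P_{\xi_j}^kb_j$,
$$\sum_{|j|\le I}\|\hat\beta_j-\beta_{h,\xi_j}\|^2\le2\sum_{|j|\le I}\|\hat\beta_j-P_{\xi_j}^k\tilde b_j\|^2+8hMD^2.$$

Given the data of Step 1, the law of the first covariate used in Step 3 is at most $kM\nu\le kM^2\mathbb P$. By Assumption 4, the conditional law of all the data of Step 3 is at most $kM^2$ times its stationary law. By Assumption 6(ii), the sum on the right thus has conditional expectation at most $kM^2\cdot CT^{-2r}\cdot hM$. Also $D^2=O_P(T^{-2r})$.

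Finally, $\beta_{h,\xi}=P_\xi^{h-1}\beta_{1,\xi}$ with $h-1\ge k$, so $\|\beta_{h,\xi}\|_\infty\le kM\|\beta_{1,\xi}\|$. The frequencies $|j|>I$ therefore contribute $O(I^{-2\gamma})$. Parseval's identity and $\mathbb P\le M\nu$ complete the proof. ∎

### A.2 Proof of the upper bound in Theorem 9

**Notation 11.** Constants $c,C$ depend only on $(\alpha,d,M)$. Put $\varepsilon=N^{-\alpha}$, so that $m^{-1}\asymp\varepsilon^2\asymp T^{-2\alpha/(2\alpha+d)}$. With $u^-=(u_1,\dots,u_{d-1})$ and $z\in\mathbb C$,
$$P_zb(u)=\int_0^1e^{izy}b(y,u^-)f(y|u)\,dy.$$
A superscript $g$ marks objects built from $g$ instead of $f$. Let $\chi(\xi)=\int_0^1e^{i\xi y}dy$. For a difference $\delta$ of two elements of $\mathcal F$, define
$$\|\delta\|_*^2=\sup\frac1N\sum_{A\in J}\sup_{u\in A}\Big|\int_0^1e^{i\xi y}b(y+\iota x_A)\delta(y|u)\,dy\Big|^2.$$
The outer supremum is over rows $J$, $\iota\in\{0,1\}$, all $\xi\in\mathbb R$, and $b$ in the unit ball of $W$.

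Given $U_t$, the density of $U_{t+d}$ lies in $[M^{-d},M^d]$. Hence the stationary law is unique and its density obeys the same bounds. By Plancherel's identity, if $\hat\beta_\xi$ is the Fourier transform of an estimate, then
$$L_h\asymp\sqrt h\int\|\hat\beta_\xi-\beta_{h,\xi}\|^2d\xi,\qquad L_h^{\rm pin}\asymp\sqrt h\int\frac{\|\hat\beta_\xi-\beta_{h,\xi}\|^2}{h\xi^2}\,d\xi.\tag{2}$$

The proof first bounds both losses by errors in $\|\cdot\|_*$, $\mu$ and $\sigma^2$. It then shows that $\hat f$ controls all three.

**Lemma 12 (Smoothing and decay).** *Let $f\in\mathcal F$.*

(a) *For $|\operatorname{Im}z|\le1$, $\|P_z\|\le C$ and $\|P_z^db\|_{C^\alpha}\le C\|b\|$. For $1\le n\le d$, the functions $P_z^n1$ and $f_n(s|\cdot)$ have $C^\alpha$ norm at most $C$.*

(b) *There is $\rho\in(0,1)$, independent of $f$, such that $\|P_0^n-\mathsf E\|\le C\rho^n$, where $\mathsf Eb=\int b\,d\mathbb P$.*

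(c) *For real $\xi$, $\|P_\xi^n\|\le Ce^{-cn\min(\xi^2,1)}$.*

*Proof.* The bound on $\|P_z\|$ follows from Cauchy–Schwarz. For $n\le d$, the density of $(Y_1,\dots,Y_n)$ given $U_1=u$ is a product of $n$ factors with bounded $C^\alpha$ norm in $u$. Each function in (a) is an integral of this product against a weight that does not depend on $u$. This proves (a).

The lower bound $M^{-d}$ on the $d$-step density is Doeblin's condition. It gives (b) in the supremum norm, and $\|P_0^db\|_\infty\le C\|b\|$ transfers the bound to $L^2$.

For (c), write the density of $(Y_1,\dots,Y_{d+1})$ as $M^{-d-1}$ plus a nonnegative remainder. Since $U_{d+2}$ does not contain $Y_1$, integrating $y_1$ in the constant part produces the factor $\chi(\xi)$. Thus
$$\|P_\xi^{d+1}b\|_\infty\le\big(1-M^{-d-1}(1-|\chi(\xi)|)\big)\|b\|_\infty .$$
Use $1-|\chi(\xi)|\ge c\min(\xi^2,1)$, iterate, and transfer to $L^2$ as before. ∎

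In the next two lemmas, $f,g\in\mathcal F$, and
$$\delta=g-f,\qquad\Delta_z=P_z^g-P_z,\qquad D=\|\delta\|_*+\varepsilon .$$
Let $\Pi$ be the orthogonal projection, acting on the first coordinate only, onto polynomials of degree at most $p$ on each $K_j$. Taylor's theorem gives
$$\|b-\Pi b\|\le C\varepsilon\|b\|_{C^\alpha}.\tag{3}$$

**Lemma 13 (Error in one step).**

(a) *For real $\xi$, $\|\Delta_\xi b\|\le\|\delta\|_*\|b\|+M\|b-\Pi b\|$.*

(b) $\int_{\mathbb R}\|P_\xi^g\Delta_\xi1\|^2d\xi\le CD^2$.

*Proof.* (a) Since $\|\Delta_\xi\|\le M$, it suffices to treat $b=\Pi b$. Fix $u^-$. Then $b(\cdot,u^-)$, extended by zero, lies in $W$. Take $\iota=0$ and the row through $u^-$ along the last coordinate. This gives
$$\int_0^1|\Delta_\xi b(u^-,u_d)|^2du_d\le\|\delta\|_*^2\int_0^1|b(y,u^-)|^2dy.$$
Now integrate over $u^-$.

(b) Fix $u$, and extend $\delta$ by zero in $y$. As a function of $\xi$, $P_\xi^g\Delta_\xi1(u)$ is the Fourier transform of
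$$s\mapsto\int_0^1g(x|u)\,\delta(s-x\mid x,u^-)\,dx,\qquad s\in[0,2].$$
It suffices to bound the $L^2$ norm of this function by $CD$.

On each $K_j$, replace $x\mapsto\delta(y|x,u^-)$ by its Lagrange interpolant at $p+1$ equally spaced interior nodes. The error is at most $C\varepsilon$, uniformly in $y$ and $x$. What remains is a sum of $p+1$ functions of the form
$$H=\sum_{j=0}^{N-1}a_j*\delta_j.$$
Here $\delta_j=\delta(\cdot\,|x_j,u^-)$ for a node $x_j\in K_j$. The function $a_j$ is $g(\cdot|u)\mathbb I_{K_j}$ times a Lagrange basis polynomial, so $|a_j|\le C\,\mathbb I_{K_j}$.

Write $H=\sum_nH_n$, where $H_n=\sum_ja_j*(\delta_j\mathbb I_{K_{n-j}})$ is supported in $K_n\cup K_{n+1}$. Each point lies in at most two of these sets. With $\hat a_j$ the Fourier transform of $a_j$,
$$\|H\|_2^2\le2\sum_n\|H_n\|_2^2=\frac1\pi\int\sum_n\Big|\sum_j\hat a_j(\xi)V_{jn}(\xi)\Big|^2d\xi,\qquad V_{jn}(\xi)=\int_{K_{n-j}}e^{i\xi y}\delta_j(y)\,dy.$$
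For a unit vector $v\in\mathbb C^{2N}$, the function $b=\sqrt N\sum_nv_n\mathbb I_{K_n}$ is a unit vector of $W$, and
$$\sum_j\Big|\sum_nV_{jn}(\xi)v_n\Big|^2=\frac1N\sum_j\Big|\int e^{i\xi y}b(y+j/N)\delta_j(y)\,dy\Big|^2\le\|\delta\|_*^2.$$
The last step takes $\iota=1$ and a row along the first coordinate. So the matrix $V(\xi)$ and its transpose have norm at most $\|\delta\|_*$ for every $\xi$. By Plancherel's identity, $\|H\|_2^2\le2\|\delta\|_*^2\sum_j\|a_j\|_2^2\le C\|\delta\|_*^2$. ∎

**Lemma 14 (Error in $h$ steps).** *For every $h\ge2$,*
$$L_h(g_h)+L_h^{\rm pin}(g_h)\le C\Big(\frac{D^2}h+h(\mu_g-\mu_f)^2+(\sigma_g^2-\sigma_f^2)^2\Big).$$

*Proof.* We split the integrals in (2) at a small constant $\xi_0\le1/2$.

*Low frequencies.* We use the spectral method of Nagaev (1957). Put $\rho_1=(1+\rho)/2$. Let $\Gamma_0$ be the circle $|\zeta|=\rho_1$ and $\Gamma_1$ the circle $|\zeta-1|=(1-\rho_1)/2$. By Lemma 12(b),
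$$(\zeta-P_0)^{-1}=\frac{\mathsf E}{\zeta-1}+\sum_{n\ge0}\zeta^{-n-1}(P_0^n-\mathsf E)$$
is uniformly bounded on and outside the two circles. Since $\|P_z-P_0\|\le C|z|$, a Neumann series gives the same for $(\zeta-P_z)^{-1}$ when $|z|\le2\xi_0$, with holomorphic dependence on $z$. The spectral projection for $\Gamma_1$ is within $C|z|$ of $\mathsf E$, so it has rank one. Let $\lambda(z)$ be the corresponding eigenvalue. With $x_z(\zeta)=(\zeta-P_z)^{-1}1$,
$$P_z^h1=\lambda(z)^h\phi_z+r_{h,z},\qquad\phi_z=\frac1{2\pi i}\oint_{\Gamma_1}x_z\,d\zeta,\qquad r_{h,z}=\frac1{2\pi i}\oint_{\Gamma_0}\zeta^hx_z\,d\zeta.\tag{4}$$
Also $\lambda(z)\phi_z=\frac1{2\pi i}\oint_{\Gamma_1}\zeta x_z\,d\zeta$, $\phi_0=1$ and $r_{h,0}=0$. Decrease $\xi_0$ so that $\|\phi_z-1\|\le1/2$ and $|\mathsf E\phi_z-1|\le1/2$.

By (4), $h^{-1}\log\mathbb Ee^{izS_{1,h}}\to\log\lambda(z)$ uniformly on the disc. The derivatives at $0$ converge as well, so
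$$\log\lambda(z)=i\mu_fz-\sigma_f^2z^2/2+O(z^3).$$

We now compare $f$ with $g$. On both circles,
$$x_z=\sum_{n<d}\zeta^{-n-1}P_z^n1+\zeta^{-d}P_z^dx_z,$$
so $\|x_z\|_{C^\alpha}\le C$ by Lemma 12(a). Since $\Delta_zx_z=\Delta_0(e^{izu_1}x_z)$, Lemma 13(a) and (3) give
$$\|x_z^g-x_z\|=\|(\zeta-P_z^g)^{-1}\Delta_zx_z\|\le CD.$$
The contour integrals, together with $\|\phi_z\|\ge1/2$, then yield for $|z|\le2\xi_0$
$$\|\phi_z^g-\phi_z\|\le CD,\qquad\|r_{h,z}^g-r_{h,z}\|\le CD\rho_1^h,\qquad|\log\lambda^g(z)-\log\lambda(z)|\le CD.$$
The first two differences vanish at $z=0$, so Schwarz's lemma improves their bounds by a factor $C|z|$. By Cauchy's estimates, the third differs from its second-order Taylor polynomial by at most $CD|z|^3$ when $|z|\le\xi_0$.

For real $\xi$, Lemma 12(c) gives $|\lambda(\xi)|,|\lambda^g(\xi)|\le e^{-c\xi^2}$. Hence $|(\lambda^g)^h-\lambda^h|\le he^{-ch\xi^2}|\log\lambda^g-\log\lambda|$. Altogether, for $|\xi|\le\xi_0$,
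$$\|\beta_{h,\xi}^g-\beta_{h,\xi}\|\le Ce^{-ch\xi^2}|\xi|\Big(D+h|\mu_g-\mu_f|+h|\xi|\,|\sigma_g^2-\sigma_f^2|+h\xi^2D\Big).$$
After the substitution $\xi=t/\sqrt h$, this part of either integral in (2) satisfies the claimed bound.

*High frequencies.* For a family $b=(b_\xi)$, let $\mathcal N(b)^2=\int_{|\xi|>\xi_0}\|b_\xi\|^2d\xi$. Plancherel's identity gives $\mathcal N(\beta_1)\le C$. By Lemma 12(c), $\mathcal N(\beta_n)\le Ce^{-cn}$ for $n\ge1$.

Moreover, $\mathcal N(\beta_n-\Pi\beta_n)\le C\varepsilon e^{-cn}$ for $n\ge1$. For $n\le d$, apply (3) to $f_n(s|\cdot)$ and use Plancherel's identity in $s\in[0,n]$. For $n>d$, apply (3) with $\|\beta_{n,\xi}\|_{C^\alpha}\le C\|\beta_{n-d,\xi}\|$. Lemma 13(a) now gives $\mathcal N(\Delta\beta_n)\le CDe^{-cn}$.

Since $h\ge2$, telescoping gives
$$\beta_{h,\xi}^g-\beta_{h,\xi}=(P_\xi^g)^{h-2}\big(P_\xi^g\Delta_\xi1\big)+\sum_{n=1}^{h-1}(P_\xi^g)^{h-1-n}\Delta_\xi\beta_{n,\xi}.$$
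By Lemmas 12(c) and 13(b), $\mathcal N(\beta_h^g-\beta_h)\le CDhe^{-ch}$. This part of either integral in (2) is at most $CD^2/h$. ∎

The resolvent identity above also shows that $\mu_g$ and $\sigma_g^2$ are continuous in $g$ for the separable metric $\sup_u\|\delta(\cdot|u)\|_2$. So $Q$ is continuous, and $\hat f$ can be chosen measurably from a countable dense subset of $\mathcal F$.

The next lemma is an operator norm bound. Such bounds were used for transition densities by Löffler and Picard (2021). Truncating each pair $(a,b)$ separately, which avoids a logarithm, follows the "light couples" of Friedman et al. (1989) and the directional estimates of Catoni and Giulini (2017).

**Lemma 15 (Estimation error).** *Let $Z=(1+Q(f))^{1/2}$, and let $\mathcal E$ be the event that every box is visited at least $m$ times. For suitable $\kappa$ and large $T$, $\mathbb EZ^2\le C$ and $\mathbb P(\mathcal E^c)\le T^{-2}$. On $\mathcal E$,*
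$$\|\hat f-f\|_*\le CZ\varepsilon .$$

*Proof.* *Visits.* At times $d+1,2d+1,\dots$, each box is visited with conditional probability at least $(M\kappa N)^{-d}$. For large $T$, its number of visits stochastically dominates a binomial variable with mean at least $3m$. Hence $\mathbb P(\mathcal E^c)\le(\kappa N)^de^{-cm}\le T^{-2}$.

*The bound on $Z$.* Freedman's (1975) inequality states that a real martingale started at $0$, with increments bounded by $K$ and predictable variation at most $v$, exceeds $x$ with probability at most $\exp(-x^2/(2Kx+2v))$.

The event $t\in\mathcal T_B$ is determined by $U_1,\dots,U_t$. So $\sqrt m\,R_f(w)$ is a sum of martingale differences bounded by $2/N$. Its predictable variation is at most $MN^{-2}\sum_B|a_B|^2\le M/N$. Treating real and imaginary parts separately,
$$\mathbb P(\sqrt m\,|R_f(w)|>x)\le4e^{-cNx},\qquad x\ge1.$$
The two nets lie in spaces of dimension at most $CN$, and $m\le N^C$. So there are at most $e^{CN}$ tests, and a union bound gives $\mathbb E[m\max_w|R_f(w)|^2]\le C$.

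By Lemma 12(b), covariances of bounded functions of separated stretches of the series decay geometrically. Hence $\mathbb E(\bar Y-\mu_f)^2\le C/T$, and each summand of $\hat\sigma^2$ estimates its autocovariance with mean squared error at most $C\ell/T$. The omitted autocovariances sum to $O(\rho^\ell)$. Thus $\mathbb E(\hat\sigma^2-\sigma_f^2)^2\le C\ell^3/T$, and $\mathbb EZ^2\le C$.

*Averages over boxes.* Work on $\mathcal E$. Let $\delta=\hat f-f$ and $\bar\delta_B=m^{-1}\sum_{t\in\mathcal T_B}\delta(\cdot|U_t)$. Since $Q(\hat f)\le Z^2$, every test satisfies
$$\Big|\frac1N\sum_{B\subset J}\int w_B^\circ\bar\delta_B\Big|=|R_f(w)-R_{\hat f}(w)|\le\frac{2Z}{\sqrt m}.$$
Because $|w_B-w_B^\circ|\le|w_B|^2/\sqrt m$ and $|\delta|\le M$, removing the truncation changes the left side by at most $M/\sqrt m$. The untruncated expression is bilinear in $(a,b)$, so its supremum over the unit balls is at most twice its maximum over the nets. Taking the supremum over $a$,
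$$\frac1N\sum_{B\subset J}\Big|\int e^{i\xi y}b(y+\iota x_B)\bar\delta_B(y)\,dy\Big|^2\le CZ^2\varepsilon^2\tag{5}$$
for all $J$, $\iota$, $b$ in the unit ball of $W$, and $\xi$ in the grid.

*Suprema over cells.* Fix a cell $A$. The function
$$\varphi(u)=\int e^{i\xi y}b(y+\iota x_A)\delta(y|u)\,dy$$
has $C^\alpha$ norm at most $2M$. On $A$ it is within $C\varepsilon$ of a polynomial $\varphi_0$ of degree at most $p$. By scaling and equivalence of norms, $\sup_A|\nabla\varphi_0|\le C_0N\sup_A|\varphi_0|$, where $C_0$ depends only on $(p,d)$.

Choose $\kappa\ge2C_0\sqrt d$. Then $\varphi_0$ varies by at most $\frac12\sup_A|\varphi_0|$ within each box. Considering a box whose closure contains a maximizer of $|\varphi_0|$,
$$\sup_A|\varphi|\le2\max_{B\subset A}\Big|\frac1m\sum_{t\in\mathcal T_B}\varphi(U_t)\Big|+C\varepsilon .$$
With (5), this gives the required bound for $\xi$ in the grid. Moving $\xi$ by $1/m$ changes $\varphi$ by at most $M/m$, so the bound holds for all $|\xi|\le e^N$.

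*Remaining frequencies.* Let $|\xi|>e^N$ and $t=\pi/|\xi|$. For any integrable $H$,
$$\Big|\int e^{i\xi y}H(y)\,dy\Big|\le\tfrac12\|H(\cdot+t)-H\|_{L^1(\mathbb R)}.$$
Apply this to $H=b(\cdot+\iota x_A)\,\delta(\cdot|u)$, with both factors extended by zero. The total variation of $b$ is at most $CN$. By Cauchy–Schwarz and Assumption 8(iii),
$$|\varphi(u)|\le C\big((\log(e/t))^{-\alpha}+\sqrt t+Nt\big)\le C\varepsilon.\qquad∎$$

*Proof of the upper bound in Theorem 9.* Since $Q(f)$ and $Q(\hat f)$ are both at most $Z^2$,
$$(\mu_{\hat f}-\mu_f)^2\le4Z^2/T,\qquad(\sigma_{\hat f}^2-\sigma_f^2)^2\le4Z^2\ell^3/T.$$
By Lemmas 14 and 15, on $\mathcal E$ both losses are at most $CZ^2(\varepsilon^2/h+h/T+\ell^3/T)$. Because $\varepsilon\sqrt T$ grows as a power of $T$,
$$\ell^3/T\le C\varepsilon/\sqrt T\le C(\varepsilon^2/h+h/T).$$
On $\mathcal E^c$ both losses are at most $C\sqrt h$, which contributes at most $C\sqrt h\,T^{-2}$. Taking expectations completes the proof. ∎

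### A.3 Proofs of the lower bounds in Theorems 9 and 10

We use two standard facts (Tsybakov, 2009, Chapter 2).

- *Varshamov–Gilbert bound.* For $n\ge8$, there are at least $2^{n/8}$ vectors in $\{-1,1\}^n$ with pairwise Hamming distance at least $n/8$.
- *Fano's inequality.* If $K$ laws have Kullback–Leibler divergence at most $\mathcal D$ from a common law, then every test between them has average error at least $1-(\mathcal D+\log2)/\log K$.

By (2), both losses are at least a constant times the square of the distance
$$\mathfrak d(\beta,\beta')=\Big(\sqrt h\int_{|\xi|\le h^{-1/2}}\|\beta_\xi-\beta'_\xi\|^2d\xi\Big)^{1/2}.$$
Let $\theta(\xi)=\int_0^1(2y-1)e^{i\xi y}dy$. On $|\xi|\le h^{-1/2}$, we have $|\theta(\xi)|\asymp|\xi|$ and $|\chi(\xi)|^h\ge c$.

Let $N$ be an integer with $T^{c_0}\le N\le2T^{1/(2\alpha+d)}$ for a fixed $c_0>0$, and let $\varepsilon=N^{-\alpha}$. Constants may now depend on $c_0$. Choose a nonzero real $\psi\in C_c^\infty(0,1)$ that is orthogonal to all polynomials of degree less than $n_0=\lceil3/c_0\rceil$. For $\omega$ in a Varshamov–Gilbert subset of $\{-1,1\}^{N^d}$, set
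$$\eta_\omega(u)=a\varepsilon\sum_{j\in\{0,\dots,N-1\}^d}\omega_j\prod_{l=1}^d\psi(Nu_l-j_l),\qquad f^\omega(y|u)=1+\eta_\omega(u)(2y-1).$$
For a small constant $a>0$, every $f^\omega$ lies in $\mathcal F$. The stationary law of $U_t$ is uniform, because $\int\eta_\omega\,du_d=0$.

**Lemma 16 (Separation).** *For $h\le T$ and $|\xi|\le1$,*
$$\big\|\beta_{h,\xi}^\omega-\chi^{h-1}(\chi+\theta\eta_\omega)\big\|_\infty\le ChT^{-3}.\tag{6}$$
*Consequently, $\mathfrak d(\beta_h^\omega,\beta_h^{\omega'})\ge ca\varepsilon/\sqrt h$ for $\omega\ne\omega'$ and large $T$.*

*Proof.* Under $f^\omega$, $P_\xi1=\chi+\theta\eta_\omega$. Therefore
$$\beta_{n+1,\xi}=\chi\beta_{n,\xi}+\theta P_\xi^n\eta_\omega .$$
Expand $e^{i\xi y}$ and $ye^{i\xi y}$ to order $n_0$ on each $K_j$. The vanishing moments of $\psi$ give $\|P_\xi\eta_\omega\|_\infty\le CN^{-n_0}\le CT^{-3}$. Since $P_\xi$ does not increase the supremum norm, induction gives (6).

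Next, $\|\eta_\omega-\eta_{\omega'}\|\ge ca\varepsilon$. So the main terms in (6) are at distance at least $ca\varepsilon/\sqrt h\ge ca/T$ from each other, while the errors are $O(T^{-2})$. ∎

*Proof of the lower bounds in Theorem 9.* Take $N=\lceil T^{1/(2\alpha+d)}\rceil$. The divergence of the sample under $f^\omega$ from an independent uniform series is at most $T\|\eta_\omega\|^2\le Ca^2N^d$. For small $a$ and large $T$, Fano's inequality gives average error at least $1/2$. By Lemma 16, the risk is at least $c\varepsilon^2/h$.

For the term $h/T$, take independent observations with density $1\pm t(2y-1)$, where $t=a/\sqrt T$. Their divergence is at most $Ca^2$. By Pinsker's inequality, every test between them has average error at least $1/4$ for small $a$. Their coefficients are $\chi^h(1\pm t\theta/\chi)^h$.

For complex $x$ with $h|x|\le1$, the binomial expansion gives $|(1+x)^h-(1-x)^h|\ge h|x|$. This applies to $x=t\theta/\chi$ on $|\xi|\le h^{-1/2}$, because $h\le T$. The two models are therefore at distance at least $ct\sqrt h$, and the risk is at least $ch/T$. The larger of the two bounds is at least $c\,\mathcal R(T,h)$.

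For $h=1$, take independent observations with densities
$$1+a(\log T)^{-\alpha}\sum_{j=0}^{T-1}\omega_j\psi(Ty-j),$$
for $\omega$ in a Varshamov–Gilbert set. Their moduli of continuity are at most $Ca\min\{(\log T)^{-\alpha},Tt\}$. Considering $t\ge T^{-2}$ and $t<T^{-2}$ separately shows that they lie in $\mathcal F$ for small $a$. They are $ca(\log T)^{-\alpha}$ apart in $L^2$, and the sample divergences from the uniform law are at most $Ca^2T$. Fano's inequality gives the claim. ∎

*Proof of Theorem 10.* Take $N=\lceil(T/h)^{1/(2\alpha+d)}\rceil$, so that $c_0=\vartheta/(2\alpha+d)$ is admissible. Let $\bar f_h^\omega(\cdot|u)$ be the density of a draw from $f^\omega(\cdot|u)$ plus $h-1$ independent uniform variables. Its Fourier transform is $\chi^{h-1}\beta_{1,\xi}^\omega$.

Use (6) on $|\xi|\le1$. On $|\xi|>1$, use Lemma 12(c) and $|\chi|\le1-c$. Together these give
$$\|f_h^\omega-\bar f_h^\omega\|_{L^2(ds\,du)}\le C(hT^{-3}+e^{-ch}).$$
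Both densities are supported in $[0,h]$. So the laws of $T$ independent pairs differ in total variation by at most $CT\sqrt h\,(hT^{-3}+e^{-ch})=o(1)$.

For $h$ independent uniform variables, the conditional mean of the first given that their sum equals $s$ is $s/h$. Hence the likelihood ratio of $\bar f_h^\omega$ to the density of that sum is
$$1+\eta_\omega(u)(2s/h-1).$$
Its chi-squared divergence, averaged over $u$, is $\|\eta_\omega\|^2/(3h)$. The Kullback–Leibler divergence for $T$ pairs is thus at most $Ca^2\varepsilon^2T/h\le Ca^2N^d$.

By Fano's inequality, every test has average error at least $1/2$ under the laws $\bar f_h^\omega$, and so at least $1/4$ under the true laws. Lemma 16 gives a risk of at least $c\varepsilon^2/h$, with $\varepsilon^2\asymp(T/h)^{-2\alpha/(2\alpha+d)}$. ∎
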